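\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\def\ci{\perp\!\!\!\perp}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\sm}{\setminus}
\newcommand{\inst}[1]{\langle #1\rangle}

\title{Duality and Minimal Closure Rules in Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Undirected and bidirected graphs are built from pairwise independences, and
closure rules are needed to read more from them. Malouche, Rajaratnam and Rolfs
obtained the global Markov property from the pseudographoid rule or its dual,
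and faithfulness to a forest from a further transitivity rule. In this paper we
determine how much of these hypotheses is needed. First, we characterize the
sets of instances of the pseudographoid rule under which the pairwise property
implies the global one for every graph on $n$ vertices. The smallest have
exactly $n2^{n-1}-n^2$ members, and no smaller system of rules valid for graph
separation suffices. The resulting condition is strictly weaker than
intersection, even for random vectors. Second, for a fixed graph, the number of
instances needed equals the number of minimal separators up to polynomial
factors. For weakly chordal graphs it is exactly the number of disconnected
three-element sets. Third, we find for every graph the exact number of rules
needed to pass from the global Markov property to faithfulness. Duality gives
every result for both kinds of graph.
\end{abstract}

\section{Introduction}

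Let $\mathbf X=\{X_v\}_{v\in V}$ be a random vector, with $V=\{1,\dots,n\}$ and
$n\ge3$. A missing edge of its undirected graph records that two variables are
independent given all others. A missing edge of its bidirected graph records
that they are marginally independent. One wants to know when every separation
in such a graph is an independence of $\mathbf X$ (the global Markov property),
and when there are no other independences (faithfulness).

The classical conditions for the global Markov property are intersection for
undirected graphs \cite{PP} and composition for bidirected graphs \cite{K,BR}.
Malouche, Rajaratnam and Rolfs \cite{MRR} replaced these by the pseudographoid
and reverse pseudographoid rules. They also proved that, for random vectors,
the new rules are equivalent to the old ones. Later work extended the classical
theorems to mixed graphs under intersection and composition \cite{SL,LS}, showed
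that these axioms cannot simply be dropped \cite[Section 6.3]{SL}, and gave
conditions under which they hold \cite{Bo}.

Faithfulness to forests was treated in \cite{BGM,Pe,MRR}. For general graphs it
is characterized by adding transitivity and stability axioms \cite{PP,Sa}. The
effect of one extra independence has been studied for Gaussian directed models
\cite{DHHM}.

Each of these axioms stands for exponentially many separate implications, its
\emph{instances}. We ask which instances are needed, and give three answers.

First, Theorem \ref{thm:main} characterizes the sets of instances that work for
all graphs at once. Of the $3\binom n32^{n-3}$ instances of the pseudographoid
rule, $n2^{n-1}-n^2$ suffice. This number is optimal even among arbitrary rules
valid for graph separation. The weakening is strict for random vectors, and
Theorem \ref{thm:loc} gives the corresponding characterization in the more
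general setting of \cite{MRR}.

Second, for a fixed graph $G$ with $s(G)$ minimal separators, the number of
instances needed lies between $s(G)-n/2$ and $\binom n3s(G)$. For weakly chordal
graphs, which include forests and decomposable graphs, we find it exactly, and
it is at most $\binom n3$.

Third, Theorem \ref{thm:faith} gives, for every graph, a smallest system of rules
that yields faithfulness from the global Markov property. It sharpens the
characterizations in \cite{PP,Sa} for undirected and bidirected graphs, and leads
to a sharper form of the forest theorem of \cite{MRR}.

Section \ref{sec:pre} fixes notation, and Section \ref{sec:dual} constructs dual
pairs of random vectors for the lower bounds. The three answers are proved in
Sections \ref{sec:all}, \ref{sec:fixed} and \ref{sec:faith}.

\section{Preliminaries}\label{sec:pre}

\subsection{Relations}

Juxtaposition denotes union, and lowercase letters denote vertices or
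singletons. A \emph{triple} $(A,B|C)$ consists of disjoint subsets of $V$ with
$A,B$ nonempty. We identify it with $(B,A|C)$ and call $ABC$ its \emph{support}.
It is \emph{elementary} if $A,B$ are singletons. Its \emph{elementary parts} are
the triples $(a,b|K)$ with $a\in A$, $b\in B$ and
$C\subseteq K\subseteq ABC\sm ab$.

A \emph{relation} $\cL$ is a set of triples, and $[\mathbf X]$ is the relation of
conditional independences of $\mathbf X$. A relation is a \emph{semigraphoid} if
\[
(A,BC|S)\in\cL\iff (A,B|S),\ (A,C|SB)\in\cL .
\]
The two forward implications are decomposition and weak union, and the backward
one is contraction. A relation is \emph{localizable} if it contains a triple
exactly when it contains all its elementary parts. Every $[\mathbf X]$ is a
semigraphoid, and every semigraphoid is localizable \cite[Lemma 3]{M2}.

\subsection{Graphical Models and Markov Properties}

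Let $G$ be a graph on $V$, with neighbourhoods $N(v)$. A vertex set $D$ is
\emph{connected} if the induced subgraph $G[D]$ is. Disjoint sets are
\emph{anticomplete} if no edge joins them. The bidirected relation of $G$ is
\[
\cB(G)=\{(A,B|C):\text{no connected subset of $ABC$ meets both $A$ and $B$}\}.
\]
It is a semigraphoid. With $\cL$ understood, write $U\ci W$ if
$(U,W|\emptyset)\in\cL$ or one of $U,W$ is empty. With respect to $G$, the
relation $\cL$ is
\begin{itemize}
\item[a.] \emph{pairwise Markov} if $a\ci b$ for all distinct nonadjacent $a,b$;
\item[b.] \emph{local Markov} if $a\ci V\sm(a\cup N(a))$ for all $a$;
\item[c.] \emph{global Markov} if $\cB(G)\subseteq\cL$;
\item[d.] \emph{faithful} if $\cL\subseteq\cB(G)$.
\end{itemize}
We call $G$ \emph{the graph of} $\cL$ if $a\ci b$ holds exactly for the
nonadjacent pairs. The undirected versions are obtained in Section
\ref{sec:dual}. The following facts are standard.

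\begin{lemma}\label{lem:semi}
Let $\cL$ be a semigraphoid.
\begin{enumerate}
\item If $U\ci W$, then $(A,B|K)\in\cL$ for all nonempty $A\subseteq U$,
$B\subseteq W$ and all $K\subseteq UW\sm AB$.
\item If $A\ci B$ and $AB\ci C$, then $A\ci BC$.
\item Let $a\in U$ and $b\in W$. If $U\sm a\ci W$, $U\ci W\sm b$ and
$(a,b|UW\sm ab)\in\cL$, then $U\ci W$.
\item $\cL$ is global Markov if and only if $U\ci W$ for all anticomplete $U,W$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) follows from decomposition and weak union, and (2) from weak union and
contraction. In (3), weak union gives $(U\sm a,b|W\sm b)$ if $U\neq a$.
Contraction with the elementary triple gives $(U,b|W\sm b)$, and contraction with
$U\ci W\sm b$ finishes the proof. In (4), necessity is clear. Given
$(A,B|C)\in\cB(G)$, let $U$ be the union of the components of $G[ABC]$ meeting
$A$, let $W=ABC\sm U$, and apply (1).
\end{proof}

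\subsection{Closure Rules}

A \emph{rule} is one implication $\tau_1,\dots,\tau_r\Rightarrow\tau$ between
specified triples. A relation \emph{violates} it if it contains the antecedents
but not the conclusion, and \emph{obeys} it otherwise. A rule is \emph{sound} if
$\cB(H)$ obeys it for every graph $H$ on $V$. The \emph{instances} of composition
are the sound rules
\[
\inst{A;B,C|S}:\qquad (A,B|S),\ (A,C|S)\ \Rightarrow\ (A,BC|S),
\]
where the order of $B,C$ is immaterial. The support of an instance is $ABCS$. It
is \emph{elementary} if $A,B,C$ are singletons. For localizable relations, the
elementary instances are exactly the instances of the reverse pseudographoid rule
\[
(R):\qquad (a,b|S),\ (a,c|S)\ \Rightarrow\ (a,b|Sc)\text{ and }(a,c|Sb).
\]

A set $\cI$ of rules \emph{suffices for} $G$ if every semigraphoid that obeys
$\cI$ and is pairwise Markov with respect to $G$ is global Markov. It is
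\emph{universal} if it suffices for every graph on $V$. Suppose $\cI$ is sound
and suffices for $G$. Applying the definition to $\cL\cap\cB(G)$ shows that, for
a pairwise Markov semigraphoid $\cL$,
\begin{equation}\label{eq:iff}
\cL\text{ is global Markov}\iff\cL\cap\cB(G)\text{ obeys }\cI .
\end{equation}
So each such $\cI$ gives a necessary and sufficient condition of the form used in
\cite{MRR}. Optimality below always refers to the number of rules in $\cI$.

\section{Duality}\label{sec:dual}

The dual of a triple is $(A,B|C)^\rceil=(A,B|V\sm ABC)$ \cite{M1}. Dualization
preserves semigraphoids and localizability \cite[Lemma 3.1]{MRR}. It carries
$\cB(G)$ to the separation relation $[G]$ of the undirected graph $G$, and
properties a--d to their usual undirected versions. With $T=V\sm ABCS$, it
carries $\inst{A;B,C|S}$ to the instance
\[
(A,B|TC),\ (A,C|TB)\ \Rightarrow\ (A,BC|T)
\]
of intersection. In particular it carries $(R)$ to the pseudographoid rule. We
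therefore state results for bidirected graphs only.

To transport a lower bound \emph{for random vectors}, both a relation and its
dual must be probabilistic. We use the duality of linear codes, which is familiar
from the connection between independence and matroids \cite{M3}.

Let $E_v$, $v\in V$, be finite-dimensional coordinate spaces over $\mathbb F_2$,
and let $R$ be a subspace of $\bigoplus_vE_v$. The support of $r\in R$ is
$\{v:r_v\ne0\}$. Let $R_D$ consist of the elements with support inside $D$. A
relation is \emph{linear} if it has the form
\[
\cL(R)=\{(A,B|C):R_{ABC}=R_{AC}+R_{BC}\}.
\]

\begin{lemma}\label{lem:lin}
\begin{enumerate}
\item There are finite-valued random vectors with $[\mathbf X]=\cL(R)$ and
$[\mathbf Y]=\cL(R)^\rceil$.
\item An intersection of linear relations is linear.
\item If every nonzero element of $R$ has connected support in $G$, then
$\cB(G)\subseteq\cL(R)$.
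\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take $\mathbf X$ uniform on $R^\perp$ and $\mathbf Y$ uniform on $R$. In bits,
the entropy of $\mathbf X_D$ is $\sum_{v\in D}\dim E_v-\dim R_D$, and that of
$\mathbf Y_D$ is $\dim R-\dim R_{V\sm D}$. Thus the conditional mutual
informations $I(\mathbf X_A;\mathbf X_B|\mathbf X_C)$ and
$I(\mathbf Y_A;\mathbf Y_B|\mathbf Y_{V\sm ABC})$ both equal
\[
\dim R_{ABC}+\dim R_C-\dim R_{AC}-\dim R_{BC}.
\]
Since $R_{AC}\cap R_{BC}=R_C$, this vanishes exactly when $(A,B|C)\in\cL(R)$.

(2) Take direct sums. The empty intersection is $\cL(0)$.

(3) If $(A,B|C)\in\cB(G)$, a connected subset of $ABC$ misses $A$ or $B$. So each
element of $R_{ABC}$ lies in $R_{BC}$ or $R_{AC}$.
\end{proof}

For a family $\cF$ of nonempty subsets of $V$, put
\[
\cM(\cF)=\{(A,B|C):\text{no $F\in\cF$ with $F\subseteq ABC$ meets both $A$ and $B$}\}.
\]
This relation is linear: use a one-dimensional space with support $F$ for each
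$F\in\cF$. Its two realizations consist of independent parity checks and of
independent copied coins, the test distributions of Geiger, Paz and Pearl
\cite{GPP,GP}. Write $\cM(G,D)$ when $\cF$ consists of $D$ and all connected sets
of $G$.

\begin{lemma}\label{lem:test}
\begin{enumerate}
\item If $\cM(\cF)$ violates $\inst{a;b,c|S}$, then $abc\subseteq F\subseteq abcS$
for some $F\in\cF$.
\item Let $D$ be disconnected in $G$, with $|D|\ge3$. Then $\cM(G,D)$ is pairwise
but not global Markov. If it violates a sound rule, all triples of that rule lie
in $\cB(G)$. If it violates $\inst{a;b,c|S}$, then $abc\subseteq D\subseteq abcS$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Some $F\in\cF$ inside $abcS$ contains $a$ and meets $bc$. If it missed $b$ or
$c$, it would exclude an antecedent.

(2) The set $D$ excludes no triple with two-element support. It does exclude
$(U,D\sm U|\emptyset)\in\cB(G)$, where $U$ is a component of $G[D]$. The
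antecedents of a violated rule lie in $\cM(G,D)\subseteq\cB(G)$, and by soundness
so does the conclusion lie in $\cB(G)$. The set $F$ in (1) is therefore not
connected, so $F=D$.
\end{proof}

\section{Pseudographoid Rules and the Global Markov Properties}\label{sec:all}

We first recall the theorem to be improved.

\begin{thm}[{\cite[Theorems 4.3 and 4.5]{MRR}}]\label{thm:old}
A relation $\cL$ that is pairwise Markov with respect to $G$ is global Markov if
and only if $\cL\cap\cB(G)$ is localizable and obeys every instance of $(R)$.
\end{thm}

\subsection{Semigraphoids and Random Vectors}

Let $U,W$ be disjoint and nonempty. An instance $\inst{A;B,C|S}$ \emph{splits}
$\{U,W\}$ if its support is $UW$, one of $U,W$ contains $A$, and the other
contains $BC$.

Define a set $\cI_*$ as follows. For each $D\subseteq V$ with $|D|\ge3$, let
$x<y<z$ be its three least elements, and include the $|D|$ instances
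\[
\inst{x;y,z|D\sm xyz},\qquad \inst{y;x,z|D\sm xyz},\qquad
\inst{v;x,y|D\sm vxy}\quad(v\in D\sm xy).
\]
Then $|\cI_*|=\sum_{d\ge3}d\binom nd=n2^{n-1}-n^2$.

\begin{thm}\label{thm:main}
\begin{enumerate}
\item A set of instances of composition is universal if and only if every pair
$\{U,W\}$ of disjoint nonempty sets with $|UW|\ge3$ is split by one of its members.
\item The set $\cI_*$ is universal. Thus a pairwise Markov semigraphoid $\cL$ is
global Markov if and only if $\cL\cap\cB(G)$ obeys $\cI_*$.
\item Every universal set of sound rules, with any numbers of antecedents, has at
least $n2^{n-1}-n^2$ members.
\end{enumerate}
Parts (1) and (3) remain true if universality is required only for finite-valued
random vectors.
\end{thm}
\begin{proof}
Let $G_{U,W}$ be the complete graph on $V$ with the edges between $U$ and $W$
removed. Then $\cB(G_{U,W})$ consists of the triples $(A,B|C)$ with
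$A\subseteq U$, $B\subseteq W$ and $C\subseteq UW$. The relation
$\cM_{U,W}=\cM(G_{U,W},UW)$ consists of those among them whose support is a proper
subset of $UW$.

(1, $\Leftarrow$) Let $\cL$ be a pairwise Markov semigraphoid obeying the
instances. We prove $U\ci W$ for nonempty anticomplete $U,W$ by induction on
$|UW|$. The case $|UW|=2$ is the pairwise property. Otherwise take a splitting
instance $\inst{A;B,C|S}$, say with $A\subseteq U$ and $BC\subseteq W$. By
induction $U\ci W\sm C$ and $U\ci W\sm B$, so Lemma \ref{lem:semi}(1) gives both
antecedents. Hence $(A,BC|S)\in\cL$. For $a\in A$ and $b\in B$, weak union gives
$(a,b|UW\sm ab)\in\cL$. Induction and Lemma \ref{lem:semi}(3) now give $U\ci W$.
By Lemma \ref{lem:semi}(4), $\cL$ is global Markov.

(1, $\Rightarrow$) By Lemma \ref{lem:test}, $\cM_{U,W}$ violates some member. Its
conclusion lies in $\cB(G_{U,W})\sm\cM_{U,W}$, which says that this member splits
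$\{U,W\}$.

(2) Let $D=UW$. If $x,y$ lie on the same side, use $\inst{v;x,y|D\sm vxy}$ with $v$
on the other side. If not, $z$ lies with $y$ or with $x$, and the first or second
instance, respectively, splits $\{U,W\}$. The second assertion is \eqref{eq:iff}.

(3) For each $D$ with $|D|\ge3$ and each $a\in D$, choose a rule of the set that
is violated by $\cM_{a,D\sm a}$. All its triples lie in $\cB(G_{a,D\sm a})$, so
each has $\{a\}$ as one of its first two entries. Its conclusion has support $D$,
and its antecedents have supports properly inside $D$. In particular the rule
determines $D$.

Suppose the same rule is chosen for distinct $a,a'\in D$. Then all its triples
have the form $(a,a'|K)$. Let $H$ be a path from $a$ to $a'$ through all of $D$,
with the remaining vertices isolated. The support of each antecedent omits an
interior vertex of this path, so the antecedents lie in $\cB(H)$. The conclusion
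does not, contradicting soundness. Hence the $n2^{n-1}-n^2$ chosen rules are
distinct.

All relations used for necessity are linear, so Lemma \ref{lem:lin} gives the
last statement.
\end{proof}

For random vectors $(R)$ is equivalent to composition \cite[Section 5]{MRR}. The
next example shows that $\cI_*$ is strictly weaker.

\begin{example}
Let $n\ge4$, and let $\cF$ consist of $V$ and the pairs $\{1,v\}$, $v\ne1$. Then
$\cM(\cF)$ violates $\inst{2;3,4|V\sm\{2,3,4\}}$. By Lemma \ref{lem:test}(1), any
elementary instance it violates has support $V$. Every $\inst{a;b,c|S}\in\cI_*$
with support $V$ has $1\in abc$, so one of its antecedents is excluded by a pair
$\{1,v\}$. Hence $\cM(\cF)$ obeys $\cI_*$. By Lemma \ref{lem:lin}, some random
vector obeys $\cI_*$ but not composition, and another obeys the dual of $\cI_*$
but not intersection.
\end{example}

\subsection{Localizable Relations}

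Theorem \ref{thm:old} does not assume contraction. There is an exact criterion
in that generality too.

\begin{thm}\label{thm:loc}
For a set $\cI$ of elementary instances, the following are equivalent.
\begin{enumerate}
\item For every $G$, every localizable pairwise Markov relation obeying $\cI$ is
global Markov.
\item For every $(a,b|K)$ with $K\ne\emptyset$, there is $c\in K$ such that $\cI$
contains both $\inst{a;b,c|K\sm c}$ and $\inst{b;a,c|K\sm c}$.
\end{enumerate}
\end{thm}
\begin{proof}
$(2\Rightarrow1)$ This is the induction of \cite{PP,MRR} with a prescribed
auxiliary vertex. By localizability it suffices to show that each
$(a,b|K)\in\cB(G)$ lies in $\cL$. We induct on $|K|$, starting from the pairwise
property. Take $c$ as in (2). In $G[abK]$ it is not connected to both $a$ and
$b$; say it is not connected to $a$. Both antecedents of $\inst{a;b,c|K\sm c}$
then lie in $\cB(G)$, hence in $\cL$ by induction. The conclusion has $(a,b|K)$ as
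an elementary part.

$(1\Rightarrow2)$ Suppose (2) fails at $(a,b|K)$. Put
\[
U=a\cup\{c\in K:\inst{a;b,c|K\sm c}\in\cI\},\qquad W=abK\sm U .
\]
Let $\cL$ consist of the triples of $\cB(G_{U,W})$ that do not have $(a,b|K)$ as
an elementary part. It is localizable and pairwise Markov, but not global Markov.
If it violates a member of $\cI$, then $(a,b|K)$ is an elementary part of the
conclusion and is not an antecedent. So that member is $\inst{a;b,c|K\sm c}$ or
$\inst{b;a,c|K\sm c}$ for some $c\in K$. In the first case $c\in U$ is adjacent to
$a$. In the second case $c\in W$ is adjacent to $b$. Either way an antecedent is
missing from $\cL$. Thus $\cL$ obeys $\cI$, contradicting (1).
\end{proof}

\begin{rem}
Applied to $\cL\cap\cB(G)$, this contains Theorem \ref{thm:old}. It shows that
one need only keep there the instances $\inst{a;b,c|S}$ in which $c$ is the least
element of $Sc$.
\end{rem}

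\section{Pseudographoid Rules for a Fixed Graph}\label{sec:fixed}

Let $\nu(G)$ be the least number of elementary instances that suffice for $G$.
Let $t(G)$ be the number of disconnected three-element subsets of $V$. The lower
bounds in this section use only linear relations, so they also hold for
finite-valued random vectors.

\subsection{Exact Values}

\begin{thm}\label{thm:local}
For every $G$, the least number of elementary instances under which every
pairwise Markov semigraphoid is local Markov is $t(G)$. In particular
$\nu(G)\ge t(G)$.
\end{thm}
\begin{proof}
A disconnected three-element set $D$ has a vertex adjacent to neither of the
others, so $\cM(G,D)$ is not local Markov. By Lemma \ref{lem:test}, an instance
$\inst{a;b,c|S}$ with $abc=D$ is required. This proves the lower bound.

For the upper bound, treat $a=1,\dots,n$ in turn. List the non-neighbours of $a$,
with those greater than $a$ first. Let $v$ be the next one, let $M$ be the set of
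its predecessors in the list, and suppose $a\ci M$ is known. Put $Q=M$ if $v>a$,
and $Q=M\cap N(v)$ if $v<a$. Then $(a,v|M\sm Q)\in\cL$. For $v>a$ this is the
pairwise property, and for $v<a$ it follows from the local property at $v$.

Add the elements $c$ of $Q$ to the conditioning set one at a time. If the current
set is $K$, then $a\ci M$ gives $(a,c|K)$, so $\inst{a;v,c|K}$ takes $(a,v|K)$ to
$(a,v|Kc)$. We reach $(a,v|M)$, and contraction gives $a\ci Mv$. At the end of the
list we have the local property at $a$.

The instances used depend only on $G$. In each of them $avc$ is disconnected, and
for fixed $a$ each pair $\{v,c\}$ occurs at most once. Moreover the set $avc$
determines $a$. If $v,c$ are adjacent, $a$ is its only isolated vertex. Otherwise
$v,c>a$ by construction. So at most $t(G)$ instances are used.
\end{proof}

A graph is \emph{weakly chordal} if neither it nor its complement has an induced
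cycle of length at least five. A \emph{two-pair} is a pair of nonadjacent vertices
$a,b$ separated by the possibly empty set $N(a)\cap N(b)$. Every non-complete
weakly chordal graph has a two-pair \cite{HHM}, and joining a two-pair by an edge
preserves weak chordality \cite{SS}. We write $2K_2$ for two disjoint edges.

\begin{thm}\label{thm:wc}
If $G$ is weakly chordal, or has no induced $2K_2$, then $\nu(G)=t(G)$.
\end{thm}
\begin{proof}
Without an induced $2K_2$, the local property implies the global one
(compare \cite{M2}). Indeed, if $U,W$ are anticomplete, one of them, say $U$,
contains no edge. Then $u\ci UW\sm u$ for every $u\in U$, and repeated use of
Lemma \ref{lem:semi}(1,2) gives $W\ci U$. So Theorem \ref{thm:local} applies.

For weakly chordal $G$ we prove $\nu(G)\le t(G)$ by induction on the number of
missing edges. The complete graph needs no instance. Otherwise let $a,b$ be a
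two-pair, and let $G'$ be $G$ with the edge $ab$ added. Partition $V\sm ab$ into
the sets $K_0,Q,Z$ of vertices adjacent to neither, exactly one, or both of $a,b$.
Then $t(G)=t(G')+|Q|$. It is enough to find $|Q|$ instances that take us from the
global property for $G'$, together with $a\ci b$, to the global property for $G$.

Let $A$ be the component of $a$ in $G-Z$, and let $B=V\sm AZ$. Then $b\in B$ and
$AB=abK_0Q$. The global property for $G'$ gives
\[
A\sm a\ci B,\qquad A\ci B\sm b,\qquad ab\ci K_0 .
\]
The third statement and $a\ci b$ give $a\ci bK_0$, and hence $(a,b|K_0)\in\cL$.

Add the elements $c$ of $Q$ to the conditioning set $K$ one at a time. If
$c\in N(a)$, then $c\in A$, the first statement gives $(b,c|K)$, and we use
$\inst{b;a,c|K}$. If $c\in N(b)$, then $c\in B$, the second gives $(a,c|K)$, and we
use $\inst{a;b,c|K}$. After $|Q|$ instances we have $(a,b|AB\sm ab)$. Lemma
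\ref{lem:semi}(3) gives $A\ci B$.

Finally let $U,W$ be anticomplete in $G$ but not in $G'$, say with $a\in U$ and
$b\in W$. No vertex of $Z$ lies in $UW$, so $A\ci B$ gives $(a,b|UW\sm ab)$. The
statements $U\sm a\ci W$ and $U\ci W\sm b$ come from $G'$. Hence $U\ci W$ by Lemma
\ref{lem:semi}(3).
\end{proof}

\begin{example}
For a tree with degrees $d_v$ we get $\nu(G)=\binom n3-\sum_v\binom{d_v}2$. In
Theorem \ref{thm:old}, a single leaf $a$ already contributes
$\binom{n-2}22^{n-4}$ instances $\inst{a;b,c|S}$ with both antecedents in $\cB(G)$.
\end{example}

\subsection{Minimal Separators}

A \emph{minimal separator} is an inclusion-minimal set, possibly empty, that
separates some given pair of vertices. Equivalently, $G-S$ has two components
whose neighbourhoods both equal $S$ \cite[Lemma 1]{MP}. Let $s(G)$ be the number
of minimal separators.

\begin{thm}\label{thm:sep}
For every graph $G$,
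\[
\max\{t(G),\ s(G)-n/2\}\ \le\ \nu(G)\ \le\ \binom n3\,s(G).
\]
\end{thm}
\begin{proof}
For a minimal separator $S$, form $H_S$ by completing each component of $G-S$ and
joining each vertex of $S$ to all others. This is a chordal, hence weakly chordal,
supergraph of $G$. The pairwise property for $G$ implies that for $H_S$. By Theorem
\ref{thm:wc}, at most $\binom n3s(G)$ instances give $\cB(H_S)\subseteq\cL$ for all
$S$. If $(a,b|K)\in\cB(G)$, then $V\sm abK$ contains a minimal set $S$ separating
$a$ from $b$, and $(a,b|K)\in\cB(H_S)$. Localizability gives the upper bound.

For the lower bound, choose for each $S$ two components $A,B$ of $G-S$ with
neighbourhood $S$, and put $D_S=AB$. If $|D_S|=2$, both its vertices have
neighbourhood $S$. Such pairs are disjoint for different $S$, so there are at most
$n/2$ of them.

For every other $S$, a sufficient set contains an instance $\inst{a;b,c|K}$
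violated by $\cM(G,D_S)$. By Lemma \ref{lem:test},
\[
abc\subseteq AB\subseteq abcK\qquad\text{and}\qquad(a,bc|K)\in\cB(G).
\]
So we may assume $a\in A$ and $b\in B$. A vertex of $S$ in $abcK$ would connect
$A$ to $B$, which is impossible. Thus $A$ is the component of $a$ in $G[abcK]$, and
$S$ is its neighbourhood in $G$. The instance therefore determines $S$. The bound
$\nu(G)\ge t(G)$ is part of Theorem \ref{thm:local}.
\end{proof}

The edgeless graph attains the upper bound. The complement of a perfect matching
has $\nu(G)=0=s(G)-n/2$. Since $s(G)=O(1.6181^n)$ \cite{FV}, every fixed graph
needs exponentially fewer instances than a universal set contains.

\begin{cor}
On any class of graphs, $\nu$ is polynomially bounded if and only if $s$ is. On
the class of graphs with no induced copy of a given graph $H$, either $\nu=t$
throughout or $\nu$ has no polynomial bound.
\end{cor}
\begin{proof}
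The first claim follows from Theorem \ref{thm:sep}. By \cite[Proposition 8]{MP},
$s$ has no polynomial bound on the class unless $H$ is an induced subgraph of
$2K_2$ or of the four-vertex path. Graphs with no induced four-vertex path are
weakly chordal, so Theorem \ref{thm:wc} covers both exceptions.
\end{proof}

\section{Closure Rules and Faithfulness}\label{sec:faith}

In this section the conclusion of a rule may be a disjunction of triples. A
semigraphoid equals some $\cB(G)$ exactly when it obeys composition and all
instances of the following two rules \cite{Sa}; the dual form goes back to
\cite{PP}.
\begin{align*}
&\text{Singleton transitivity:}&(a,b|S),\ (a,b|Sc)&\Rightarrow(a,c|S)\text{ or }(b,c|S),\\
&\text{Downward stability:}&(a,b|Sc)&\Rightarrow(a,b|S).
\end{align*}
We now determine how many rules are needed once the global Markov property is known.

\subsection{The General Case}

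Call $(a,b|K)\notin\cB(G)$ \emph{reduced} if every component of $G[K]$ contains a
neighbour of $a$ and a neighbour of $b$. The sets $aK$, $bK$ and $abK$ are then
connected. The reduced triples with $K=\emptyset$ correspond to the edges. Let
$q(G)$ be the number of reduced triples with $K\ne\emptyset$.

The pruning in the next lemma extends an argument used by Pe\~na \cite{Pe} for
vertices joined by a single path.

\begin{lemma}\label{lem:red}
Let $(a,b|K)\notin\cB(G)$, and let $K^\circ$ be the union of the components of
$G[K]$ adjacent to both $a$ and $b$. Then $(a,b|K^\circ)$ is reduced. It belongs
to every global Markov semigraphoid that contains $(a,b|K)$.
\end{lemma}
\begin{proof}
A path from $a$ to $b$ in $G[abK]$ has its interior in $K^\circ$, so
$(a,b|K^\circ)$ is reduced. Let $C$ be a component of $G[K]$ not adjacent to,
say, $b$. Then $(C,b|K\sm C)\in\cB(G)$. Contraction with $(a,b|K)$ gives
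$(aC,b|K\sm C)$, and decomposition gives $(a,b|K\sm C)$. Repeat for the other such
components.
\end{proof}

No further reduction is possible, because each reduced triple can occur alone.

\begin{lemma}\label{lem:alone}
For every reduced triple $\tau$ there is a linear relation
$\cL_\tau\supseteq\cB(G)$ whose only reduced triple is $\tau$.
\end{lemma}
\begin{proof}
Let $\tau=(a,b|D\sm ab)$, and let $\tau'=(a',b'|D'\sm a'b')$ be another reduced
triple, where $D,D'$ are the supports. By Lemma \ref{lem:lin}(2,3), it suffices to
find a space $R$, all of whose nonzero elements have connected support, with
$\tau\in\cL(R)$ and $\tau'\notin\cL(R)$.

A one-dimensional space with support $D'$ works unless
$ab\subseteq D'\subseteq D$. In that case let every $E_v$ have basis $e_1,e_2$,
and let $R$ be spanned by the vectors $r,r'$ with coordinates
\[
\begin{array}{c|ccccc}
 & a & b & D'\sm ab & D\sm D' & V\sm D\\ \hline
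r & e_1 & 0 & e_1 & e_1 & 0\\
r' & 0 & e_1 & e_2 & e_1 & 0
\end{array}
\]
The nonzero elements $r$, $r'$, $r+r'$ have supports $D\sm b$, $D\sm a$, $D'$.
These are connected because $\tau,\tau'$ are reduced. Also
$R_D=R_{D\sm b}+R_{D\sm a}$, so $\tau\in\cL(R)$.

Both $a'$ and $b'$ lie in the support of $r+r'$. If $D'\ne D$, then
$R_{D'}=\{0,r+r'\}$, so $R_{D'\sm a'}=R_{D'\sm b'}=0$. If $D'=D$, then
$\{a',b'\}\ne\{a,b\}$, say $a'\notin ab$. Now $a'$ lies in all three supports, so
$R_{D'\sm a'}=0$, while $r+r'\notin R_{D'\sm b'}$. In both cases
$\tau'\notin\cL(R)$.
\end{proof}

For each reduced $(a,b|K)$ with $K\ne\emptyset$, choose any $c\in K$ and put
$S=K\sm c$. If $(a,b|S)\in\cB(G)$, take the displayed instance of singleton
transitivity. Otherwise take the displayed instance of downward stability. Let
$\mathcal J_G$ be the resulting set of $q(G)$ rules.

\begin{thm}\label{thm:faith}
Let $G$ be any graph.
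\begin{enumerate}
\item A global Markov semigraphoid with graph $G$ is faithful if and only if it
obeys $\mathcal J_G$.
\item Let $\mathcal J$ be any set of rules obeyed by $\cB(G)$. Suppose that every
finite-valued global Markov random vector with graph $G$ that obeys $\mathcal J$
is faithful. Then $|\mathcal J|\ge q(G)$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Every rule of $\mathcal J_G$ has an antecedent outside $\cB(G)$, so a faithful
relation obeys it. Conversely, suppose $\cL$ obeys $\mathcal J_G$ and is not
faithful. By localizability there is $(a,b|K)\in\cL\sm\cB(G)$. Choose one with
$|K|$ least. It is reduced by Lemma \ref{lem:red}, and $K\ne\emptyset$ because $G$
is the graph of $\cL$. Let $c,S$ be as in its rule.

If $(a,b|S)\notin\cB(G)$, the rule puts this triple in $\cL$, contradicting
minimality. Otherwise $(a,b|S)\in\cL$, and a path from $a$ to $b$ in $G[abK]$ must
pass through $c$. Its two halves show that neither $(a,c|S)$ nor $(b,c|S)$ lies in
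$\cB(G)$. The rule puts one of them in $\cL$, again contradicting minimality.

(2) Let $\tau$ be reduced with nonempty conditioning set. The relation $\cL_\tau$
is global Markov, has graph $G$, and is not faithful. By Lemma \ref{lem:lin}(1) it
violates a rule of $\mathcal J$. This rule has an antecedent outside $\cB(G)$,
since otherwise one of its conclusions would lie in $\cB(G)\subseteq\cL_\tau$.
That antecedent has an elementary part $(a,b|K)\notin\cB(G)$.

If $\cL_\sigma$ violates the same rule, then by Lemma \ref{lem:red} both
$\cL_\tau$ and $\cL_\sigma$ contain the reduced triple $(a,b|K^\circ)$. Hence
$\sigma=\tau$, and $q(G)$ distinct rules are required.
\end{proof}

\subsection{The Case of Forests}

The instances of \emph{dual decomposable transitivity} are the rules
\[
(aP,bQ|K\sm c),\ (a,b|K)\ \Rightarrow\ (a,c|V\sm acP)\text{ or }(b,c|V\sm bcQ),
\]
where $V$ is the disjoint union of $a,b,K,P,Q$ and $c\in K$. Theorem 6.4 of
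\cite{MRR}, the dual of a theorem of \cite{BGM}, gives $[\mathbf X]=\cB(G)$ when
the graph $G$ of $[\mathbf X]$ is a forest and $[\mathbf X]$ obeys all instances of
this rule and of composition.

In a forest, $(a,b|K)$ with $K\ne\emptyset$ is reduced exactly when $abK$ is a
subtree having $a,b$ among its leaves. Thus $q(G)=\sum_T\binom{\ell(T)}2$, where
$T$ runs over the subtrees with at least three vertices and $\ell(T)$ counts
leaves. For a path, $q(G)=\binom{n-1}2$.

\begin{cor}
For every forest $G$ there are $t(G)$ instances of $(R)$ and $q(G)$ instances of
dual decomposable transitivity such that a semigraphoid with graph $G$ equals
$\cB(G)$ if and only if it obeys them.
\end{cor}
\begin{proof}
Take the instances of Theorem \ref{thm:wc}, which give $\cB(G)\subseteq\cL$. For
each reduced $(a,b|K)$ with $K\ne\emptyset$, choose an interior vertex $c$ of the
path from $a$ to $b$. Let $P$ consist of the vertices outside $abK$ in the
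component of $a$ in $G-c$, and let $Q=V\sm abKP$. Take the corresponding instance.
Its first antecedent lies in $\cB(G)$. Its second antecedent and its two
conclusions do not. In particular $\cB(G)$ obeys it.

Suppose $\cL$ obeys all these rules and is not faithful. Choose
$(a,b|K)\in\cL\sm\cB(G)$ with $a,b$ at least possible distance. By Lemma
\ref{lem:red} we may take it reduced, and $K\ne\emptyset$ because $G$ is the graph
of $\cL$. Its rule yields an elementary triple in $\cL\sm\cB(G)$ with closer
endpoints, a contradiction.
\end{proof}

By Theorems \ref{thm:wc} and \ref{thm:faith}, each count is optimal for its own
step: $t(G)$ from pairwise to global, and $q(G)$ from global to faithful.

\section{Conclusions}

The pseudographoid rule and its dual contain far more than the equivalence of the
pairwise and global Markov properties requires. We characterized the parts of
them that work for all graphs, and showed that $n2^{n-1}-n^2$ sound rules are
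necessary and sufficient. For every fixed graph we found the exact cost of
passing from pairwise to local, and from global to faithful. Dual linear codes
made these lower bounds valid for random vectors under both interpretations.

For a fixed graph outside the classes of Theorem \ref{thm:wc}, we have determined
$\nu(G)$ only up to the bounds of Theorem \ref{thm:sep}. Our lower bounds also
allow arbitrary finite state spaces, so fewer rules may suffice within a special
family such as the Gaussian distributions.

\end{document}
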